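# ON THE POINTWISE BEHAVIOUR OF LEAST SQUARES SERIES REGRESSION ESTIMATORS FOR ARBITRARY DESIGN DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconstrained least squares estimator of $f(x)=E(Y\mid X=x)$ based on $n$ i.i.d. observations and on trigonometric or algebraic polynomials of degree $N$ in each of $d$ variables, where $N\to\infty$ and $N^d/n\to0$. The predictor has an arbitrary density $\varrho$ on a cube, which may vanish on a dense open set. For errors of bounded variance, the conditional variance of the estimator is $O_P(N^d/n)$ at almost every $x$ with $\varrho(x)>0$. If $\varrho>0$ a.e. and the errors are independent of $X$, we find the exact constant and, for sufficiently well approximable $f$, prove asymptotic normality. Assuming only $EY^2<\infty$, a de la Vallée Poussin type version of the estimator converges to $f(x)$ in probability at almost every $x$ with $\varrho(x)>0$. For $d=1$ the same holds for the unmodified estimator when its absolute error is averaged over the degrees $N,\dots,2N-1$.

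*Mathematics Subject Classification*: 62G08, 62G20, 41A17, 42C05.

*Key words and phrases*: least squares, series estimator, pointwise consistency, empirical Christoffel function, Marcinkiewicz integral.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations of a pair $(X,Y)$, where $EY^2<\infty$ and $X$ has a distribution $\mu$ with density $\varrho$ on a cube $\Omega\subset\mathbb R^d$. In the *trigonometric case* $\Omega=[0,2\pi]^d$, and in the *algebraic case* $\Omega=[-1,1]^d$. Let $\Pi_N$ be the space of real polynomials of the corresponding kind with degree at most $N$ in each variable. Write $\mu_n$ for the empirical distribution of the $X_i$ and $\|\cdot\|_n$ for the norm of $L^2(\mu_n)$.

If $e^N$ is a vector of basis functions of $\Pi_N$ and $n\ge\dim\Pi_N$, then $G_n=\int e^N(e^N)^T\,d\mu_n$ is almost surely invertible. The least squares estimator of $f(x)=E(Y\mid X=x)$ is

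$$\widehat f_{nN}(x)=\frac1n\sum_{i=1}^n\widehat K_N(x,X_i)Y_i,\qquad \widehat K_N(x,t)=e^N(x)^TG_n^{-1}e^N(t).$$

For errors of constant variance $\sigma^2$, its variance given the $X_i$ equals $\sigma^2\widehat K_N(x,x)/n$, and

$$\widehat K_N(x,x)=\max\{p(x)^2:\ p\in\Pi_N,\ \|p\|_n\le1\}.\tag{1}$$

Lugosi and Zeger [13] obtained universally consistent series estimators by constraining the coefficients. Popiński [16] showed that the constraint can be dropped when the density is bounded below.

**Theorem 1.1** (Popiński). *Let $d=1$, $\varrho\ge c>0$ and $N\to\infty$. Suppose that $N^5\ln N/n\to0$ in the trigonometric case and $N^9\ln N/n\to0$ in the algebraic case. Then $\int(\widehat f_{nN}-f)^2\,d\mu\to0$ in probability.*

The same paper shows that, for errors independent of $X$, consistency *at the observation points* needs only $N\to\infty$ and $N/n\to0$, whatever the density. We ask what these minimal assumptions give at a fixed point where no observation was made.

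Later work [2], [5], [6] reduced the growth conditions essentially to $\xi_N\ln n/n\to0$, where

$$\xi_N=\sup\Big\{p(t)^2:\ t\in\operatorname{supp}\mu,\ p\in\Pi_N,\ \int p^2\,d\mu\le1\Big\}.$$

These results compare $G_n$ with its expectation, as do the results on (1) in [11], [22]. Without a lower bound on $\varrho$, however, $\xi_N$ can grow faster than any power of $N$. Truncated estimators admit distribution-free bounds for the integrated error [15], but such bounds do not imply convergence at fixed points. For kernel and nearest neighbour estimators, convergence at $\mu$-almost every point with no design assumption was proved by Devroye [7].

The analogue of (1) with $\mu$ in place of $\mu_n$ is the reciprocal of the Christoffel function. For $d=1$ its almost everywhere asymptotics were found under a Szegő condition, that is, local integrability of $\ln\varrho$, in [14], [21], and for ergodic Jacobi matrices in [1]. The local shape of the kernel is known without these assumptions [9], but that result does not determine its size.

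We do not compare $\mu_n$ with $\mu$ on all of $\Pi_N$, and we use no Szegő condition. Section 2 contains a deterministic growth estimate. In Section 3 we deduce that, for every density and $\mu$-almost every $x$,

$$P\big(\widehat K_N(x,x)>C_xN^d\big)\le C_x\exp(-c_xn/N^d),$$

and we find the limit of $N^{-d}\widehat K_N(x,x)$ when $\varrho>0$ a.e. Section 4 gives pointwise consistency under $N\to\infty$, $N^d/n\to0$. It is proved for $\widehat f_{nN}$ itself when $f$ is smooth enough and the conditional variance is bounded, and for averaged or tapered fits whenever $EY^2<\infty$.

## 2. Growth of entire functions near a point

Throughout the paper, $C$ and $c$ denote positive constants depending only on $d$, whose values may change. In this section $p$ is an entire function on $\mathbb C^d$, and

$$U=\ln^+|p|,\qquad Z=\{t\in\mathbb R^d:|p(t)|\le1\},\qquad M(a,r)=\max_{z\in\mathbb C^d,\ |z-a|\le r}U(z).$$

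The function $U$ is locally Lipschitz and plurisubharmonic. We write $B(a,r)$ for a ball in $\mathbb R^d$ and $|A|$ for Lebesgue measure, and put

$$I(r)=[-r,r)^d,\qquad \psi_r(t)=(r+|t|)^{-d-1}.$$

The first lemma bounds $U$ at complex points by its real values.

**Lemma 2.1.** *Let $a\in\mathbb R^d$, $s,R>0$, and let $\tau$ be a seminorm on $\mathbb R^d$. Suppose that $U(a+z)\le sR+\tau(\operatorname{Im}z)$ for $|z|\le R$. If $0<r\le R/8$, then the mean of $(U(a+u+iv)-\tau(v))^+$ over $u,v\in B(0,2r)$ is at most*

$$Cr\Big(s+\int_{B(a,R)}U(t)\psi_r(t-a)\,dt\Big).\tag{2}$$

*If $\tau=0$, then (2) also bounds $M(a,r)$ for all $0<r\le R$.*

*Proof.* Take $a=0$ and $v\ne0$. The function $\zeta\mapsto U(u+\zeta v)-\tau(v)\operatorname{Im}\zeta$ is subharmonic and at most $sR$ in the upper half-disc of radius $R/(2|v|)\ge2$. Seen from $i$, the arc has harmonic measure at most $C|v|/R$. On the diameter, harmonic measure is dominated by the Cauchy distribution. Hence

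$$(U(u+iv)-\tau(v))^+\le Csr+\int_{\mathbb R}(U1_{B(0,R)})(u+\xi v)\,\frac{d\xi}{\pi(1+\xi^2)}.$$

Let $u,v$ be independent and uniform on $B(0,2r)$. The density of $u+\xi v$ is at most $Cr^{-d}(1+|\xi|)^{-d}$ and vanishes for $|t|>2r(1+|\xi|)$. Its integral against the Cauchy distribution is therefore at most $Cr\psi_r(t)$, which proves the first assertion.

The second follows from the sub-mean value inequality on complex balls of radius $r$ if $r\le R/8$, and from $M(0,r)\le sR$ otherwise. ∎

The next lemma goes in the opposite direction. Call a cube $Q\subset\mathbb R^d$ *full* if $|Q\cap Z|\ge|Q|/4$.

**Lemma 2.2.** *Suppose that $M(0,3\sqrt d\,r)\le sr$. Let $\delta$ be a positive measurable function on $I(2r)$ such that, for each $t$, either $\delta(t)\ge r$ or $t$ lies in a full cube of side $\delta(t)$. Then*

$$\int_{I(r)}U\le Cs\int_{I(2r)}\delta.$$

*Proof.* Put

$$H_0(t)=\frac sr\sum_{j=1}^d\big((|t_j|-r)^+\big)^2.$$

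Let $W=(U-H_0)^+$ on $I(2r)$ and $W=0$ elsewhere. Then $W$ is Lipschitz, vanishes on $Z$, and equals $U$ on $I(r)$.

Fix $t_2,\dots,t_d\in[-2r,2r]$ and regard $U$ as a function of $t_1+iy$ in the rectangle $|t_1|\le2r$, $|y|\le r$. Set

$$H=H_0+\frac sr(2r|y|-y^2),\qquad V=(U-H)^+.$$

We have $H\ge0$ in the rectangle and $H\ge sr$ on its boundary. Thus, for $\varepsilon>0$, the function $(V-\varepsilon)^+$ has compact support in an open set where $U=\ln|p|$ is harmonic. Letting $\varepsilon\to0$ gives $\int\nabla V\cdot\nabla U=0$.

The distributional Laplacian of $H$ in $(t_1,y)$ is at most $4s$ times length measure on $\{y=0\}$. Consequently,

$$\int|\nabla V|^2=-\int\nabla V\cdot\nabla H\le4s\int W\,dt_1.$$

Apply the trace inequality and integrate over $t_2,\dots,t_d$. For the Fourier transform $\widehat W$ this gives $\int|\xi_1||\widehat W(\xi)|^2\,d\xi\le Cs\int W$. The same holds for each coordinate, so

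$$\iint\frac{(W(t)-W(u))^2}{|t-u|^{d+1}}\,du\,dt=C\int|\xi||\widehat W(\xi)|^2\,d\xi\le Cs\int W.$$

For $t\in I(2r)$, the integral of $|t-u|^{-d-1}$ over $\{u:W(u)=0\}$ is at least $c/\delta(t)$. To see this, use the full cube, or the complement of $I(2r)$ when $\delta(t)\ge r$. Hence $\int W^2/\delta\le Cs\int W$, and the Schwarz inequality yields

$$\Big(\int W\Big)^2\le Cs\int W\int_{I(2r)}\delta.\qquad∎$$

We now combine the two lemmas over all scales. Summation over scales is familiar from Benedicks' criterion [3]. The additional difficulty here is that $p$ will only be known to be small on a finite set. This carries information about a cube only when $p$ behaves there like a polynomial of low degree, and we must show that the other cubes are rare.

Fix $h>0$ and integer powers $\ell_0\le R$ of $2$. Let $\mathcal D$ be the family of dyadic cubes $Q\subset I(2R)$ with side $\ell(Q)\in[\ell_0,R]$. A cube in $\mathcal D$ with centre $a$ and side $\ell$ is *steep* if

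$$M(a,\sqrt d\,\ell)\ge\ell/h,$$

and *bad* if it is neither full nor steep. Define

$$\gamma=\ell_0+\sum_{Q\text{ bad}}\ell(Q)1_Q,\qquad \Gamma(r)=\int_{I(2R)}\gamma\psi_r.$$

**Lemma 2.3.** *There is $c_0=c_0(d)>0$ with the following property. Let $s_0>0$ and $0<r_0\le R$, and suppose that*

$$M(0,3\sqrt d\,R)\le s_0R,\qquad hs_0\le c_0,\qquad\Gamma(r_0)\le c_0.$$

*Then $M(0,r)\le Cs_0r$ for $r_0\le r\le R$, and*

$$\int_{I(R)}U\psi_{r_0}\le Cs_0(\Gamma(r_0)+hs_0).\tag{3}$$

*Proof.* For $r\in[r_0,R]$ put

$$A(r)=\int_{I(R)}U\psi_r,\qquad S=s_0+A(r),\qquad U_0=U1_{B(0,3\sqrt dR)}.$$

Then $\int U_0\psi_r\le CS$, and Lemma 2.1 gives

$$M(0,w)\le CSw\qquad(r\le w\le3\sqrt d\,R).\tag{4}$$

Let $\delta_1(t)$ be the largest side of a steep cube containing $t$, or $0$ if there is none. We claim that, for a sufficiently small $c_1=c_1(d)$,

$$hS\le c_1\quad\Longrightarrow\quad\int\delta_1\psi_r\le ChS.\tag{5}$$

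Let $Q$ be steep, with centre $a$, and put $w=\sqrt d\,\ell(Q)$. Lemma 2.1 with outer radius $\sqrt d\,R$ gives

$$\frac1h\le C\Big(s_0+\int U_0(t)\psi_w(t-a)\,dt\Big).$$

Where $w+|t-a|\ge(r+|a|)/12$, we have $\psi_w(t-a)\le C\psi_r(t)$. This region contributes at most $CS$ to the integral. If $hS\le c_1$, the remaining region therefore contributes at least $c/h$. On that region,

$$\psi_w(t-a)\le C\sum_j(2^jw)^{-d-1}1_{B(a,2^jw)}(t),$$

where $j\ge0$ runs over the integers with $2^jw\le(r+|a|)/6$. Since $\sum2^{-j/2}<\infty$, one such $j=j(Q)$ satisfies

$$(2^jw)^{d+1}\le C2^{j/2}h\int_{B_Q}U_0,\qquad B_Q=B(a,2^jw)\supset Q.\tag{6}$$

On the tripled ball $3B_Q$, the weight $\psi_r$ is comparable with $\psi_r(a)$.

Fix $j$. By the Vitali covering lemma, the balls $B_Q$ with $j(Q)=j$ have a disjoint subfamily $\{B'\}$ such that each $B_Q$ lies in some $3B'$ with $\operatorname{rad}B'\ge\operatorname{rad}B_Q$. By (6),

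$$\int\max_{j(Q)=j}\big(\ell(Q)1_Q\big)\psi_r\le\sum_{B'}2^{-j}\operatorname{rad}(B')\int_{3B'}\psi_r\le C2^{-j/2}h\sum_{B'}\int_{B'}U_0\psi_r\le C2^{-j/2}hS.$$

Summing over $j$ proves (5).

Now let $\delta(t)$ be the side of the smallest full cube of $\mathcal D$ containing $t$, or $R$ if there is none. A cube that is not full is bad or steep, so $\delta\le2(\gamma+\delta_1)$. By (4) and Lemma 2.2,

$$\int_{I(w)}U\le CS\int_{I(2w)}\delta$$

for every power $w\in[r,R]$ of $2$. Multiply by $w^{-d-1}$ and sum over these $w$. We have $\psi_r\le C\sum w^{-d-1}1_{I(w)}$ on $I(R)$ and $\sum w^{-d-1}1_{I(2w)}\le C\psi_r$. Together with (5), this gives

$$A(r)\le CS(\Gamma(r)+hS)\qquad\text{whenever }hS\le c_1.\tag{7}$$

Since $\Gamma(r)\le\Gamma(r_0)$, we can choose $c_0$ so small that, by (7), the inequality $A(r)\le2^ds_0$ implies $A(r)\le s_0$. The function $A$ is continuous and $A(R)\le2^ds_0$. Hence $A\le s_0$ throughout $[r_0,R]$, and the assertions follow from (4) and (7). ∎

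## 3. Asymptotic variance

Extend $\varrho$ by zero outside $\Omega$. For $k=1,2,\dots$ let $L_k=\{\varrho\ge1/k\}$, and let $F_k$ be the closed set of points $u$ such that

$$|B(u,r)\setminus L_k|\le\tfrac12\big(r/(2\sqrt d)\big)^d\qquad\text{for all }0<r\le1/k.$$

We call an interior point $x$ of $\Omega$ *regular* if it is a Lebesgue point of $\varrho$ with $\varrho(x)>0$ and, for some $k$,

$$x\in F_k,\qquad\int_{B(x,1)}\frac{\operatorname{dist}(t,F_k)}{|t-x|^{d+1}}\,dt<\infty.\tag{8}$$

By the Lebesgue density theorem, the sets $F_k$ cover almost all of $\{\varrho>0\}$. By Marcinkiewicz's theorem [17, Ch. I, §2.3], the integral in (8), formed for any closed set, is finite at almost every point of that set. Thus *$\mu$-almost every point is regular*. The constants $C_x,c_x$ below may depend on $x$ and $\mu$.

We use three standard facts.

**(VC)** Consider the sets $\{g>0\}$, where $g$ ranges over a linear space of dimension at most $V$. In a sample of size $m\ge C(\varepsilon)V$, all their relative frequencies are within $\varepsilon$ of their probabilities, except with probability at most $8e^{-m\varepsilon^2/64}$. This follows from [8, Theorems 12.5, 13.3 and 13.9].

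**(Remez)** For $0<\varepsilon<1$ there is $\beta_d(\varepsilon)<\infty$, tending to $0$ as $\varepsilon\to0$, such that for $p\in\Pi_N$,

$$|\{t\in\Omega:|p(t)|>1\}|\le\varepsilon|\Omega|\quad\Longrightarrow\quad\|p\|_\infty:=\max_\Omega|p|\le e^{\beta_d(\varepsilon)N}.$$

For $d=1$ see [4, §5.1] and [20]. Fubini's theorem gives the general case with $\beta_d(\varepsilon)=\beta_1(\sqrt\varepsilon)+\beta_{d-1}(\sqrt\varepsilon)$.

**(Bernstein)** For $p\in\Pi_N$ and $z\in\mathbb C^d$,

$$|p(z)|\le\|p\|_\infty\exp\Big(N\sum_jg_0(z_j)\Big).$$

Here $g_0(\zeta)=|\operatorname{Im}\zeta|$ in the trigonometric case, and $g_0(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|\ge0$ in the algebraic case.

Fix a regular point $x$ and a corresponding $k$. When using Section 2 we place the origin at $x$. Put

$$T=n/N^d,\qquad\mathcal P_n=\{p\in\Pi_N:\|p\|_n^2\le N^{-d}\},\qquad\Phi(R)=\int_{I(2R)}\frac{\operatorname{dist}(t,F_k)}{|t|^{d+1}}\,dt.$$

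By (8), $\Phi(R)\to0$ as $R\to0$. Let $\ell_0$ be the least integer power of $2$ with $\ell_0^d>64kN^{-d}$, so that $1/N\le\ell_0\le C_x/N$.

**Lemma 3.1.** *Let $h=\theta/N$ with $0<\theta\le1$, let $R\le1/(3k\sqrt d)$ be a power of $2$, and let $\ell_0\le r_0\le R$. If $T\ge T_0(d,k,\theta)$, then with probability at least $1-Ce^{-T/64}$ every $p\in\mathcal P_n$ satisfies*

$$\Gamma(r_0)\le C\ell_0/r_0+2\Phi(R).$$

*Proof.* Call a cube $Q\in\mathcal D$ of side $\ell$ *deficient* if there is a real algebraic polynomial $q$ of total degree at most $5\ell/h$ such that the set $A=\{t\in Q:|q(t)|>3/4\}$ satisfies

$$|A|\ge\tfrac34|Q|,\qquad\mu_n(A)<\frac{|Q|}{16k}.$$

This property depends only on the sample.

A cube that is bad for some $p\in\mathcal P_n$ is deficient. Indeed, let $q$ be the Taylor polynomial of $p$ at the centre of $Q$, of degree $j=\lfloor5\ell/h\rfloor\ge4\ell/h$. Since $Q$ is not steep, Cauchy's inequalities give

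$$|p-q|\le2^{-j}e^{\ell/h}<1/4\quad\text{on }Q.$$

Since $Q$ is not full, $|A|\ge3|Q|/4$. Moreover $|p|>1/2$ on $A$, so $\mu_n(A)\le4N^{-d}<|Q|/(16k)$.

Call $Q$ *dense* if $|Q\cap L_k|\ge|Q|/2$. For a dense cube, $\mu$ is a mixture in which the uniform distribution on $Q\cap L_k$ has weight at least $\ell^d/(2k)$. Except with probability $e^{-n\ell^d/(16k)}$, the number $m$ of observations drawn from this component satisfies

$$m\ge\frac{n\ell^d}{4k}=\frac{T(N\ell)^d}{4k}.$$

The component gives probability at least $1/2$ to every $A\subset Q$ with $|A|\ge3|Q|/4$. The functions $q^2-9/16$ lie in a space of dimension at most $(11N\ell/\theta)^d$. For $T\ge T_0$ we can therefore apply (VC), conditionally on $m$, with $\varepsilon=1/4$. Outside its exceptional event, each of the sets $A$ under consideration contains at least $m/4$ observations. Since $n\ell_0^d/k>64T$, we obtain

$$P(Q\text{ is deficient})\le9\exp\big(-T(\ell/\ell_0)^d/64\big)\qquad(Q\text{ dense}).$$

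Let $\gamma'$ be the sum of $\ell(Q)1_Q$ over the dense deficient cubes. Summing over the sides gives $E\gamma'(t)\le C\ell_0e^{-T/64}$. As $\int\psi_{r_0}\le C/r_0$, Markov's inequality shows that $\int\gamma'\psi_{r_0}\le\ell_0/r_0$ with the stated probability.

Finally, if $t\in Q$ and $\operatorname{dist}(t,F_k)\le\ell(Q)$, then $Q\subset B(u,2\sqrt d\,\ell(Q))$ for some $u\in F_k$, so $Q$ is dense. The sides of the non-dense cubes containing $t$ therefore sum to at most $2\operatorname{dist}(t,F_k)$. Hence

$$\gamma\le\ell_0+\gamma'+2\operatorname{dist}(\cdot,F_k)$$

for all $p\in\mathcal P_n$, and integration against $\psi_{r_0}$ proves the lemma. ∎

We can now prove the main estimate.

**Theorem 3.1.** *Let $\varrho$ be any density on $\Omega$ and let $x$ be regular. For all $N\ge2$ and $n\ge1$, with probability at least $1-C_x\exp(-c_xn/N^d)$,*

$$|p(x+z)|\le C_xN^{d/2}e^{C_xN|z|}\|p\|_n\qquad\text{for all }p\in\Pi_N,\ z\in\mathbb C^d.\tag{9}$$

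*In particular, on this event $\widehat K_N(x,x)\le C_x^2N^d$.*

*Proof.* We may assume that $T$ exceeds any given constant depending on $x$ and $\mu$, since otherwise the probability bound is trivial for large $C_x$. By homogeneity, it suffices to prove $U(z)\le C_x(1+N|z|)$ for $p\in\mathcal P_n$, where $U(z)=\ln^+|p(x+z)|$.

Apply (VC) to the functions $p^2-1\in\Pi_{2N}$. Except with probability $8e^{-cn}$, all $p\in\mathcal P_n$ satisfy

$$\mu(|p|>1)\le\mu_n(|p|>1)+\tfrac14\le N^{-d}+\tfrac14\le\tfrac34.$$

By absolute continuity of $\mu$, the Lebesgue measure of $\{t\in\Omega:|p(t)|\le1\}$ is then bounded below. The Remez and Bernstein inequalities give a constant $b=b(\mu)$ with

$$U(z)\le bN(1+|z|).\tag{10}$$

Choose a power $R\le1/(3k\sqrt d)$ of $2$ with $\Phi(R)\le c_0/4$. Put

$$s_0=2bN/R,\qquad\theta=\min\big(1,\,c_0R/(2b)\big),\qquad r_0=\lambda\ell_0,$$

where $\lambda\ge1$ is so large that the term $C\ell_0/r_0$ in Lemma 3.1 is at most $c_0/2$.

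If $r_0>R$, then $N\le C_x$ and (10) suffices. Otherwise, on the event of Lemma 3.1, Lemma 2.3 applies to every $p\in\mathcal P_n$. It gives

$$U(z)\le Cs_0\max(r_0,|z|)\le C_x(1+N|z|)\qquad(|z|\le R).$$

For $|z|>R$ we again use (10). ∎

To describe the exact constant, put $\tau_j=1$ in the trigonometric case and $\tau_j=(1-x_j^2)^{-1/2}$ in the algebraic case. Let

$$\omega(x)=\prod_{j=1}^d\frac{\tau_j}{\pi},\qquad\tau(v)=\sum_{j=1}^d\tau_j|v_j|.$$

Let $k_m$ be the reproducing kernel of $\Pi_m$ for Lebesgue measure in the trigonometric case, and for the product arcsine measure in the algebraic case. Set $q_m(t)=k_m(x,t)/k_m(x,x)$. The formula for the Dirichlet kernel shows that, for interior $x$,

$$|q_m(t)|\le\frac{C_x}{1+m|t-x|}\quad(t\in\Omega),\qquad\lim_{m\to\infty}q_m(x+t/m)=\prod_j\frac{\sin\tau_jt_j}{\tau_jt_j},\tag{11}$$

with locally uniform convergence. We also recall that if $x$ is a Lebesgue point of $g\in L^1(\mathbb R^d)$, then

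$$N^d\int\frac{|g(t)-g(x)|}{(1+N|t-x|)^{d+1}}\,dt\to0\qquad(N\to\infty).\tag{12}$$

The passage to a limit in a Paley–Wiener space in the next proof follows an idea of Lubinsky [12].

**Theorem 3.2.** *Suppose that $\varrho>0$ a.e. on $\Omega$, $N\to\infty$ and $N^d/n\to0$. Then at every regular point, in probability,*

$$\frac{\widehat K_N(x,x)}{N^d}\to\frac{\omega(x)}{\varrho(x)},\qquad\max_{i\le n}\frac{\widehat K_N(x,X_i)^2}{n\widehat K_N(x,x)}\to0.$$

*Proof.* For the lower bound, fix $0<\varepsilon<1$ and take

$$q=q_{\lfloor(1-\varepsilon)N\rfloor}\,q_{\lfloor\varepsilon N/d\rfloor}^{\,d}\in\Pi_N.$$

By (11), (12) and dominated convergence, the mean of $N^d\|q\|_n^2$ has a limit not exceeding $(1-\varepsilon)^{-d}\varrho(x)/\omega(x)$. Its variance is $O(N^d/n)$. Since $q(x)=1$ and $\varepsilon$ is arbitrary, (1) gives

$$N^{-d}\widehat K_N(x,x)\ge\omega(x)/\varrho(x)-o_P(1).\tag{13}$$

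For the upper bound, define

$$p_n=\frac{\widehat K_N(x,\cdot)}{(N^d\widehat K_N(x,x))^{1/2}}\in\mathcal P_n,\qquad\Psi_n(z)=p_n(x+z/N).$$

Let $\nu_n$ put mass $N^d/n$ at each point $N(X_i-x)$. Then

$$\Psi_n(0)^2=N^{-d}\widehat K_N(x,x),\qquad\int\Psi_n^2\,d\nu_n=1.$$

The same mean and variance calculation shows that $\nu_n\to\varrho(x)\,dt$ vaguely in probability. By (VC), $\sup_{p\in\mathcal P_n}\mu(|p|>1)\to0$ in probability. Since $\varrho>0$ a.e., this also holds with Lebesgue measure on $\Omega$ in place of $\mu$. The Remez inequality gives $\ln^+\|p_n\|_\infty=o_P(N)$.

For each sufficiently small $\varepsilon=1/j$, choose a power $R\le\varepsilon$ of $2$ with $\Phi(R)\le\varepsilon$, and apply Lemma 3.1 with $\theta=\varepsilon$ and $r_0=1/(\varepsilon N)$. Every subsequence has a further subsequence along which, almost surely, the convergences above hold, and the event (9) and each of these countably many events of Lemma 3.1 occur eventually. It suffices to argue on such a sample path.

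By (9), the functions $\Psi_n$ form a normal family. Let $\Psi$ be any limit function. Vague convergence gives

$$\varrho(x)\int_{\mathbb R^d}\Psi^2\le1.\tag{14}$$

We next bound the type of $\Psi$. Fix $\varepsilon$ and the corresponding $R$. For large $n$, the Bernstein inequality shows that $U(z)=\ln^+|p_n(x+z)|$ satisfies

$$U(z)\le N\tau(\operatorname{Im}z)+C_xNR^2\qquad(|z|\le3\sqrt d\,R).$$

Thus Lemma 2.3 applies with $s_0=C_xN$, where the constant does not depend on $\varepsilon$. By (3),

$$\int_{I(R)}U\psi_{r_0}\le C_x\varepsilon N.$$

Now use Lemma 2.1 with the seminorm $N\tau$, with $s=C_xNR$, and with $r=\lambda/N$ for a fixed $\lambda\ge1/\varepsilon$. In the limit, the mean of

$$(\ln^+|\Psi(u+iv)|-\tau(v))^+$$

over $u,v\in B(0,2\lambda)$ is at most $C_x\varepsilon\lambda$. This mean is therefore $o(\lambda)$ as $\lambda\to\infty$. For fixed $0<\alpha<1$, the sub-mean value inequality on the ball with centre $z$ and radius $\alpha|z|$ gives

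$$\ln^+|\Psi(z)|\le\tau(\operatorname{Im}z)+C_x\alpha|z|+\alpha^{-2d}o(|z|).$$

As $\alpha$ is arbitrary, $\ln^+|\Psi(z)|\le\tau(\operatorname{Im}z)+o(|z|)$.

By (14) and the Paley–Wiener theorem [18, Ch. III, §4], the Fourier transform of $\Psi$ is supported in $\prod_j[-\tau_j,\tau_j]$. The Schwarz inequality now yields

$$\Psi(0)^2\le\omega(x)\int\Psi^2\le\omega(x)/\varrho(x).$$

Together with (13), this proves the first assertion and forces equality in (14).

The probability measures $\Psi_n^2\,d\nu_n$ therefore converge weakly to the atomless probability measure $\varrho(x)\Psi^2\,dt$. Their largest atoms tend to zero, which is the second assertion. ∎

## 4. Asymptotic pointwise error

Put $\eta_i=Y_i-f(X_i)$ and $\sigma^2(t)=\operatorname{Var}(Y\mid X=t)$. For bounded $f$ let

$$\varepsilon_N(f)=\inf_{p\in\Pi_N}\sup_\Omega|f-p|.$$

For a data vector $y=(y_1,\dots,y_n)$, let $S_Ny\in\Pi_N$ be its least squares fit. We identify a function with the vector of its values at the $X_i$. By (1),

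$$|S_Ny(x)|\le\widehat K_N(x,x)^{1/2}\|y\|_n.\tag{15}$$

**Theorem 4.1.** *Let $x$ be regular, let $f$ and $\sigma^2(\cdot)$ be bounded, and suppose that $N\to\infty$ and $N^d/n\to0$. Then*

$$\widehat f_{nN}(x)-f(x)=O_P\big(\sqrt{N^d/n}+N^{d/2}\varepsilon_N(f)\big).$$

*Suppose in addition that $\varrho>0$ a.e., that $Y-f(X)$ is independent of $X$ with variance $\sigma^2>0$, and that $\sqrt n\,\varepsilon_N(f)\to0$. Then, in distribution,*

$$\sqrt{n/N^d}\,\big(\widehat f_{nN}(x)-f(x)\big)\to\mathcal N\big(0,\ \sigma^2\omega(x)/\varrho(x)\big).$$

*Proof.* Since $S_N$ reproduces $\Pi_N$, inequality (15) gives

$$|S_Nf(x)-f(x)|\le\big(1+\widehat K_N(x,x)^{1/2}\big)\varepsilon_N(f).$$

Given the $X_i$, the variable $S_N\eta(x)$ has mean zero and variance at most $\sup_t\sigma^2(t)\,\widehat K_N(x,x)/n$. Theorem 3.1 gives the first assertion.

Under the additional assumptions the bias is $o_P(\sqrt{N^d/n})$. The first limit in Theorem 3.2 identifies the variance, and the second implies the Lindeberg condition, conditionally on the $X_i$. ∎

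If $f$ has Hölder smoothness $s$, periodically in the trigonometric case, then $\varepsilon_N(f)=O(N^{-s})$. Hence, for $s>d/2$ and bounded conditional variance, $\widehat f_{nN}$ is consistent at $\mu$-almost every point for every density.

We now remove all assumptions on $f$ and on the errors. Put $\varphi=q_{\lfloor N/(2d)\rfloor}^{\,d}$. By (11),

$$\varphi\in\Pi_{\lfloor N/2\rfloor},\qquad\varphi(x)=1,\qquad\varphi(t)^2\le C_x(1+N|t-x|)^{-d-1}.\tag{16}$$

Define the tapered estimator

$$\widetilde f_{nN}(x)=S_N(\varphi Y)(x)=\frac1n\sum_{i=1}^n\widehat K_N(x,X_i)\varphi(X_i)Y_i.$$

This imitates the factorization of the de la Vallée Poussin kernel into two Dirichlet kernels. The estimator is linear, uses the same matrix $G_n$, and involves no constraint, penalty or truncation. In the trigonometric case, $\varphi$ is a convex combination of exponentials $e^{ij\cdot(x-t)}$. Thus $\widetilde f_{nN}$ is a convex combination of ordinary least squares fits from the shifted complex spaces $e^{ij\cdot t}\Pi_N$.

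For $d=1$ we can also treat the unmodified fits. Let $\Lambda$ denote either of the seminorms

$$\Lambda(y)=|S_N(\varphi y)(x)|\quad(d\ge1),\qquad\Lambda(y)=\frac1N\sum_{l=N}^{2N-1}|S_ly(x)|\quad(d=1).$$

Let $\mathcal E_n$ be the event (9) for degree $2N$, and put

$$\|y\|_*^2=\frac{N^d}{n}\sum_{i=1}^n\frac{y_i^2}{(1+N|X_i-x|)^{d+1}}.$$

**Lemma 4.1.** *If $x$ is regular, then on $\mathcal E_n$ both seminorms satisfy $\Lambda(y)\le C_x\|y\|_*$.*

*Proof.* For the first seminorm, use (15) and (16). For the second we adapt the classical strong summability argument [10, Ch. IV], using complex scalars.

Let $g(t)=e^{it}-e^{ix}$ in the trigonometric case and $g(t)=t-x$ in the algebraic case. Then $g(x)=0$ and $c_x|t-x|\le|g(t)|\le2$ on $\Omega$. Multiplication by $g$ or $\bar g$ maps $\Pi_l$ into $\Pi_{l+1}$. Put

$$\Delta_l=S_l-S_{l-1},\qquad b_l^2=\widehat K_l(x,x)-\widehat K_{l-1}(x,x),$$

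so that $|\Delta_lu(x)|\le b_l\|u\|_n$ for every data vector $u$. Decompose

$$u=S_{l-1}u+\Delta_lu+\Delta_{l+1}u+(u-S_{l+1}u).$$

The first and last terms contribute nothing to $S_l(gu)(x)$. Moreover, $g\Delta_lu$ belongs to $\Pi_{l+1}$ and vanishes at $x$, while $g\Delta_{l+1}u$ is orthogonal to $\Pi_{l-1}$. Hence

$$S_l(gu)(x)=-\Delta_{l+1}(g\Delta_lu)(x)+\Delta_l(g\Delta_{l+1}u)(x).$$

By the Schwarz and Bessel inequalities,

$$\sum_{l=N}^{2N-1}|S_l(gu)(x)|\le2\sum_{l=N}^{2N-1}\big(b_{l+1}\|\Delta_lu\|_n+b_l\|\Delta_{l+1}u\|_n\big)\le4\widehat K_{2N}(x,x)^{1/2}\|u\|_n.$$

Write $y=y'+y''$, where $y'$ retains the coordinates with $|X_i-x|\le1/N$. Apply (15) to $y'$ and the last inequality to $u=y''/g$. This gives

$$\Lambda(y)\le C_x\big(N^{1/2}\|y'\|_n+N^{-1/2}\|y''/g\|_n\big)\le C_x\|y\|_*.\qquad∎$$

**Theorem 4.2.** *Let $\varrho$ be any density on $\Omega$, let $EY^2<\infty$, and suppose that $N\to\infty$ and $N^d/n\to0$. Let $R_n(x)$ be either of the errors*

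$$|\widetilde f_{nN}(x)-f(x)|\quad(d\ge1),\qquad\frac1N\sum_{l=N}^{2N-1}|\widehat f_{nl}(x)-f(x)|\quad(d=1).$$

(a) *For $\mu$-almost every $x$, $R_n(x)\to0$ in probability. The exceptional set does not depend on the sequence $N(n)$.*

(b) *If $Y$ is bounded and $N^d\ln n/n\to0$, the convergence in* (a) *is almost sure.*

(c) *If $f$ and $\sigma^2(\cdot)$ are bounded, then at every regular point*

$$R_n(x)=O_P\big(\sqrt{N^d/n}+\varepsilon_{\lfloor N/2\rfloor}(f)\big).$$

*Proof.* The linear functionals occurring in $\Lambda$ send each $p\in\Pi_{\lfloor N/2\rfloor}$ to $p(x)$. In particular, $R_n(x)=\Lambda(Y-f(x))$. Write any one of these functionals as $\sum a_iy_i$. Its weights, like the event $\mathcal E_n$, depend only on the $X_i$.

We have $\widehat K_l(x,t)^2\le\widehat K_l(x,x)\widehat K_l(t,t)$. Hence (9) shows that on $\mathcal E_n$, for every $\lambda\ge1$,

$$\sum_ia_i^2\le C_x\frac{N^d}{n},\qquad|a_i|\le C_{x,\lambda}\frac{N^d}{n}\quad\text{if }|X_i-x|\le\frac\lambda N.\tag{17}$$

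By Theorem 3.1, $P(\mathcal E_n)\to1$.

(a) Let $x$ be regular and a Lebesgue point of the integrable functions $f\varrho$, $f^2\varrho$ and $\sigma^2\varrho$. This holds for $\mu$-almost every $x$. Write $\eta=\eta'+\eta''$, where $\eta'$ retains the coordinates with $|X_i-x|\le\lambda/N$. On $\mathcal E_n$, Lemma 4.1 gives

$$R_n(x)\le C_x\|f-f(x)\|_*+C_x\|\eta''\|_*+\Lambda(\eta').$$

By (12), $E\|f-f(x)\|_*^2\to0$, and

$$E\|\eta''\|_*^2\to\sigma^2(x)\varrho(x)\int_{|t|>\lambda}\frac{dt}{(1+|t|)^{d+1}}\le\frac{C\sigma^2(x)\varrho(x)}{\lambda}.$$

Given the $X_i$, the errors are independent and centred. By (17) and Jensen's inequality,

$$E\big(\Lambda(\eta')^2\,1_{\mathcal E_n}\big)\le C_{x,\lambda}\frac{N^{2d}}{n}\int_{B(x,\lambda/N)}\sigma^2\varrho=O(N^d/n).$$

Let first $n\to\infty$ and then $\lambda\to\infty$.

(b) On $\mathcal E_n$ we have $R_n(x)\le C_x\|f-f(x)\|_*+\Lambda(\eta)$. The variable $\|f-f(x)\|_*^2$ is a sum of independent nonnegative terms of size $O(N^d/n)$, and its mean tends to zero. Apply Bernstein's probability inequality to this sum. Apply Hoeffding's inequality, conditionally on the $X_i$ and using (17), to each of the at most $N$ functionals in $\Lambda(\eta)$.

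Together with Theorem 3.1, this gives, for fixed $\varepsilon>0$ and large $n$,

$$P(R_n(x)>\varepsilon)\le C'N\exp(-c'n/N^d),$$

with $C',c'>0$ independent of $n$. These bounds are summable.

(c) For $p\in\Pi_{\lfloor N/2\rfloor}$, on $\mathcal E_n$,

$$R_n(x)\le(1+C_x\|1\|_*)\sup_\Omega|f-p|+\Lambda(\eta).$$

Here $\|1\|_*=O_P(1)$ by (12), and $\Lambda(\eta)=O_P(\sqrt{N^d/n})$ by (17). ∎

For $d=1$, part (a) shows that the ordinary least squares estimator is consistent at $\mu$-almost every point if its degree is drawn uniformly from $\{N,\dots,2N-1\}$, independently of the data. This holds for every density and every square integrable response.

For Hölder smoothness $s>0$ and $N\asymp n^{1/(2s+d)}$, part (c) gives the rate $n^{-s/(2s+d)}$. This is the optimal pointwise rate even for densities bounded away from zero [19].

The condition $N^d/n\to0$ cannot be weakened for either $\widehat f_{nN}$ or $\widetilde f_{nN}$. The weights of both satisfy $\sum a_i\varphi(X_i)=1$, so $\sum a_i^2\ge1/(n\|\varphi\|_n^2)$. At a regular point, $E\|\varphi\|_n^2\le C_xN^{-d}$. Thus $\sum a_i^2\ge c_xN^d/n$ with probability at least $1/2$. With independent standard normal errors, consistency at $x$ therefore forces $N^d/n\to0$.

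## 5. Conclusions

At almost every point, the variance of a polynomial least squares fit has the usual order as soon as the number of observations per coefficient is large. This requires no lower bound on the density, no regularity of its support and no logarithmic factor in the sample size. Letting $n\to\infty$ first in Theorems 3.1 and 3.2 gives the corresponding statements for the Christoffel function of $\mu$. The statistical content of these theorems is that the statements survive when $\mu$ is replaced by barely more than $N^d$ random atoms.

The pointwise error cannot be replaced by the integrated error of Theorem 1.1 under the same growth condition. Take the algebraic case with $d=1$, a uniform design, normal errors and $N\sim n^{2/3}$. With probability tending to $1/e$, no observation lies in $(1-2/n,1]$. The Chebyshev polynomial of degree $N$ for $[-1,1-2/n]$ then has empirical norm at most $1$ and squared $L^2(\mu)$ norm at least $cn^{-1}\exp(cN/\sqrt n)$. The noise in this direction prevents the integrated error from tending to zero in probability.

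For a merely square integrable $f$, we have proved consistency only after tapering or, when $d=1$, averaging over degrees. We do not claim it for the unmodified estimator along every prescribed sequence of degrees. Already for the uniform trigonometric design, that statement contains Carleson's theorem on Fourier series.
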